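\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The worst-case local rate of a relaxation of the Douglas--Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies the speed of Thao's algorithm $T_\lambda$, which interpolates between alternating projections and the Douglas--Rachford method, for nonconvex feasibility.
For super-regular sets that are subtransversal with constant $\kappa\le 1/2$, and for each $\lambda\in[0,1)$, we show that the worst local rate is exactly that of two lines in $\R^3$ meeting at the angle $\arcsin\kappa$.
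Under transversality it is that of two lines in the plane, and $\lambda=1$ is included.
For every $\kappa$ the best choice of $\lambda$ gives the rate $1-\kappa$, where the original theorem gives $1-O(\kappa^4)$.
No smoothness or identification property is assumed.
We also raise the explicit bound on the nonconvexity of the sets from order $\kappa^4$ to order $\kappa$ for a well-chosen $\lambda$.
Examples show that this order is optimal, and that the two-line formula can fail at large angles.
\end{abstract}

\section{Introduction}

The local theory of projection methods for nonconvex sets rests on two kinds of hypotheses. One limits the nonconvexity of each set, and the other bounds the angle at which the sets meet \cite{BLPW,HL,KLT,LLM,LTT,Phan}.
They are usually combined to show that each step contracts the distance to the intersection.
This proves linear convergence, but the resulting rate is often far from the true one and says little about how to tune a method.

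The algorithm $T_\lambda$ of Thao \cite{Thao} is a case in point.
It gives alternating projections for $\lambda=0$ and the Douglas--Rachford method (DR) for $\lambda=1$.
Write $\kappa$ and $\theta$ for the sine and cosine of the angle between the sets.
The main result of that paper \cite[Theorem 4]{Thao} gives local linear convergence for transversal $(\varepsilon,\delta)$-regular sets with $\varepsilon=O(\kappa^4)$, at a rate $1-O(\kappa^4)$.
Dao and Phan \cite{DP18,DP19} treat a family of operators that contains $T_\lambda$, and show that subtransversality suffices when $\lambda<1$.
All these rates come from one-step contraction, which cannot give a rate below $\theta\approx1-\kappa^2/2$ (Example \ref{ex:lines}).
Sharp rates are known for $\lambda=0$ and transversal super-regular sets \cite{BLPW,LLM}, for subspaces \cite{BBNPW,FG}, and for smooth manifolds \cite{FG}; see also \cite{ZC}.
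F\"alt and Giselsson \cite{FG} extend the manifold rates to convex sets when the iterates identify smooth parts of the boundaries. They also show that identification can fail for relaxed projections onto polyhedra.

This paper obtains the sharp rate for nonsmooth, nonconvex sets.
Let $\varrho$ be the largest modulus of a root of
\begin{equation}\label{eq:poly}
t^2-(1+\lambda)\theta^2t+\lambda\theta^2 .
\end{equation}
For super-regular sets, the worst-case local rate is $\max\{\lambda,\varrho\}$ under subtransversality and $\varrho$ under transversality, provided that
\begin{equation}\label{eq:range}
(1+\lambda)^2\theta^2\ge3\lambda .
\end{equation}
Condition \eqref{eq:range} holds for all $\lambda$ when $\kappa\le1/2$, and for all $\kappa$ when $\lambda\le\lambda_*:=(1-\kappa)/(1+\kappa)$.
The best parameter is $\lambda_*$, with rate $1-\kappa$.
When \eqref{eq:range} fails we prove an upper bound, which we do not claim to be sharp.

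Section \ref{s:prelim} collects notation and auxiliary facts.
In Section \ref{s:momentum} we rewrite $T_\lambda$ as a two-step recursion (Proposition \ref{p:id}) and bound its asymptotic rate on convex sets (Theorem \ref{t:convex}).
Section \ref{s:feas} turns to nonconvex sets. It gives an explicit criterion that contains Thao's theorem (Theorem \ref{t:explicit}), and then the main result (Theorem \ref{t:main} and Corollary \ref{c:main}).
The examples on sharpness are in Section \ref{s:ex}.

\section{Notation and preliminary results}\label{s:prelim}

Throughout, $A$ and $B$ are closed subsets of a finite dimensional Euclidean space $\E$, and $\xbar\in S:=A\cap B$.
The numbers $\kappa,\theta\in(0,1)$ always satisfy $\kappa^2+\theta^2=1$.
We write $\Ball_\delta(x)$ for an open ball and $P_D$ for the set-valued projector onto a closed set $D$.
The \emph{proximal normals} to $D$ at $e$ are the nonnegative multiples of the vectors $z-e$ with $e\in P_Dz$.

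\begin{definition}[regularity of a set \cite{BLPW,HL,LLM}]
A closed set $D$ is \emph{$(\varepsilon,\delta)$-regular} at $\xbar\in D$ if
$\ip{v}{q-e}\le\varepsilon\norm{v}\norm{q-e}$
for all $e,q\in D\cap\Ball_\delta(\xbar)$ and all proximal normals $v$ at $e$.
It is \emph{super-regular} at $\xbar$ if for each $\varepsilon>0$ this holds with some $\delta>0$.
\end{definition}

\begin{definition}[regularity of a pair]
The pair $\{A,B\}$ is \emph{subtransversal} at $\xbar$ with constant $\kappa$ if
\begin{equation}\label{eq:sub}
\kappa\dist(q,S)\le\dist(q,A)
\end{equation}
for all $q\in B$ near $\xbar$.
It is \emph{transversal} at $\xbar$ with constant $\theta$ if
\begin{equation}\label{eq:trans}
\ip{u}{v}\ge-\theta\norm{u}\norm{v}
\end{equation}
for all proximal normals $u$ to $A$ and $v$ to $B$ at points near $\xbar$.
\end{definition}

Up to the value of the constant, \eqref{eq:sub} is the usual subtransversality \cite{KLT}.
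Note that \eqref{eq:trans} implies
\begin{equation}\label{eq:sum}
\norm{u+v}\ge\sqrt{1-\theta^2}\,\max\{\norm u,\norm v\}.
\end{equation}
In \cite{Thao} transversality is taken relative to the affine hull $\Lambda$ of $A\cup B$.
Since $T_\lambda$ maps $\Lambda$ into itself, that setting is covered by taking $\Lambda$ as the ambient space.

The first lemma measures how far a regular set is from being convex.

\begin{lemma}\label{l:reg}
Let $D$ be $(\varepsilon,\delta)$-regular at $\xbar$ with $\varepsilon<1$.
\begin{enumerate}[(i)]
\item If $e\in P_Dz$ and $e,q\in D\cap\Ball_\delta(\xbar)$, then $\norm{z-q}^2$ is at least $(1-\varepsilon^2)\norm{q-e}^2$, and at least $(1-\varepsilon)(\norm{z-e}^2+\norm{q-e}^2)$.
\item If $q,q'\in D\cap\Ball_{\delta/2}(\xbar)$ and $\beta\in[0,1]$, then
\[
\dist((1-\beta)q+\beta q',D)\le\frac{2\varepsilon\beta}{1-\varepsilon}\norm{q-q'}.
\]
\end{enumerate}
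\end{lemma}

\begin{proof}
Both bounds in (i) follow from
$\norm{z-q}^2\ge\norm{z-e}^2+\norm{q-e}^2-2\varepsilon\norm{z-e}\norm{q-e}$.
For (ii), let $z=(1-\beta)q+\beta q'$, $e\in P_Dz$ and $d=\norm{z-e}$. Then $e\in\Ball_\delta(\xbar)$ and
\[
d^2=(1-\beta)\ip{z-e}{q-e}+\beta\ip{z-e}{q'-e}
\le\varepsilon d\bigl(d+2\beta(1-\beta)\norm{q-q'}\bigr).
\]
Rearranging gives the claim. \qed
\end{proof}

The next estimate is the metric form of transversality. Its proof follows a standard argument \cite{Ioffe}, which we include because we need the constant.

\begin{lemma}\label{l:mr}
Let $\{A,B\}$ be transversal at $\xbar$ with constant $\theta$. For $z$ near $\xbar$ and $w$ near $0$,
\[
\kappa\dist(z,B\cap(A-w))\le f(z):=\dist(z,B)+\dist(z+w,A).
\]
In particular, the pair is subtransversal at $\xbar$ with constant $\kappa$.
\end{lemma}

\begin{proof}
Take $\kappa'\in(\kappa/2,\kappa)$ and a minimizer $z'$ of $f+\kappa'\norm{\cdot-z}$.
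Then $\kappa'\norm{z'-z}\le f(z)$, so $z'$ is near $\xbar$, and it suffices to show that $f(z')=0$.
The sum rule for Lipschitz functions \cite[Corollary 10.9]{RW} gives limiting subgradients $u$ of $\dist(\cdot,A)$ at $z'+w$ and $v$ of $\dist(\cdot,B)$ at $z'$ with $\norm{u+v}\le\kappa'$.
A limiting subgradient of a distance function is a limiting normal at a nearest point, and has norm one outside the set \cite[Example 8.53]{RW}.
Hence \eqref{eq:sum} applies, and $f(z')>0$ would give $\norm{u+v}\ge\kappa$. \qed
\end{proof}

We also need two elementary facts about real numbers.

\begin{lemma}\label{l:window}
Let $w_k>0$ and $\limsup w_k^{1/k}=1$. For all $\eta>0$ and $m_0$ there are $n>m\ge m_0$ with
$\max\{w_m,w_n\}\le\eta\sum_{k=m+1}^nw_k$.
\end{lemma}

\begin{proof}
Suppose first that $\sum w_k=\infty$. Put $m=m_0$ and $W_n=\sum_{k=m+1}^nw_k$.
If $w_n>\eta W_n$ for all large $n$, then $W_n$ and $w_n$ grow geometrically, which is impossible. Hence some large $n$ will do.
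Otherwise put $W_m=\sum_{k>m}w_k$.
If $w_m\ge\eta W_m$ for all large $m$, then $W_m$ and $w_m$ decay geometrically, which is also impossible.
Choose $m\ge m_0$ with $w_m<\eta W_m$, and then $n$ large. \qed
\end{proof}

\begin{lemma}\label{l:scalar}
Let $0\le g\le1/\sqrt3$ and, for $t\in[-1,1]$,
\[
\varphi(t):=\frac12+\frac{1-g^2}{2(1+g^2-2gt)} .
\]
Suppose that $\mu>0$, $X,Y\in[-1,1]$, $F\ge\varphi(X)$, $H\ge\varphi(Y)$ and
\begin{equation}\label{eq:three}
F\le\mu Y,\qquad X\ge\mu(1-gY),\qquad F-1\ge g\mu\bigl((1-g^2)H-gY\bigr).
\end{equation}
Then $\mu\max\{g,1-g\}\ge1$.
\end{lemma}

\begin{proof}
If $g=0$, then $1\le F\le\mu$. Assume therefore that $g>0$ and $g\mu<1$.
The first and third inequalities in \eqref{eq:three} give
\[
\frac1\mu\le(1+g^2)Y-g(1-g^2)\varphi(Y)=g+(1-2gY)\psi,
\qquad\psi:=\frac{(1+g^2)Y-2g}{1+g^2-2gY}\le1 .
\]
Thus $(1-2gY)\psi>0$.
If $2gY\ge1$, then $\psi\ge0$ because $3g^2\le1$, a contradiction.
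So $2gY<1$, and we may replace $\psi$ by $1$ to get
\[
2g\mu Y\le(1+g)\mu-1 .
\]
The second inequality in \eqref{eq:three} now gives $2X\ge1+(1-g)\mu$. Hence
\[
0<d:=1+g^2-2gX\le1-g(1-g)(1+\mu).
\]
The first gives $g(1-g^2)/d\le g(2F-1)\le(1+g)(\mu-1)$. Therefore $\mu>1$ and
\[
g(1-g)\le(\mu-1)d\le\mu-1-g(1-g)(\mu^2-1).
\]
This says that $(1-g\mu)(1-(1-g)\mu)\le0$, so $(1-g)\mu\ge1$. \qed
\end{proof}

\section{$T_\lambda$ as a momentum iteration}\label{s:momentum}

Fix $\lambda\in[0,1]$. An \emph{orbit} of $T_\lambda$ is a sequence generated by
\[
b_k\in P_Bx_k,\quad y_k=(1+\lambda)b_k-\lambda x_k,\quad a_k\in P_Ay_k,\quad x_{k+1}=a_k+\lambda(x_k-b_k),
\]
with any choice of the projections.
The vectors $v_k:=x_k-b_k$ and $u_k:=y_k-a_k$ are proximal normals to $B$ at $b_k$ and to $A$ at $a_k$.

\begin{proposition}[identities along an orbit]\label{p:id}
We have
\begin{gather}
x_{k+1}=a_k+\lambda v_k=b_k-u_k=x_k-u_k-v_k,\label{eq:step}\\
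v_{k+1}-\lambda v_k=a_k-b_{k+1},\qquad
u_k-\lambda u_{k-1}=(1+\lambda)b_k-\lambda b_{k-1}-a_k .\label{eq:rec}
\end{gather}
Moreover, for $q\in\E$, $\beta\in\R$ and $p=q+\beta v_k$,
\begin{align}
\norm{x_{k+1}-q}^2={}&\norm{x_k-q}^2-\norm{u_k}^2-\norm{v_k}^2-2(\lambda+\beta)\ip{u_k}{v_k}\notag\\
&+2\ip{v_k}{q-b_k}+2\ip{u_k}{p-a_k}.\label{eq:fejer}
\end{align}
\end{proposition}

\begin{proof}
Equation \eqref{eq:step} follows from $a_k+u_k=y_k=b_k-\lambda v_k$.
For \eqref{eq:rec}, use $x_{k+1}=b_{k+1}+v_{k+1}$, and insert $x_k=b_{k-1}-u_{k-1}$ in the definition of $y_k$.
For \eqref{eq:fejer}, expand $\norm{x_k-q-u_k-v_k}^2$ using
$x_k-q=v_k+b_k-q=u_k+(1+\lambda+\beta)v_k+a_k-p$. \qed
\end{proof}

For subspaces, \eqref{eq:rec} gives $b_{k+1}=P_BP_A(b_k+\lambda(b_k-b_{k-1}))$, which is Nesterov's scheme \cite{Nes} with constant momentum $\lambda$.
For other sets the normal terms do not drop out, but their signs can be used.
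We do this with multipliers in the manner of Zames and Falb \cite{ZF}, which were applied to optimization methods in \cite{LRP}.
Put
\[
\hat\varrho:=\max\Bigl\{\varrho,\frac{\sqrt3\,\lambda}{1+\lambda}\Bigr\}<1 .
\]
The product of the roots of \eqref{eq:poly} is $\lambda\theta^2$. Hence $\varrho\ge\sqrt\lambda\,\theta$, and $\hat\varrho=\varrho$ under \eqref{eq:range}.

\begin{theorem}[asymptotic rate for convex sets]\label{t:convex}
Let $A$ and $B$ be convex, let \eqref{eq:sub} hold for all $q\in B$, and let $(x_k)$ be an orbit.
Suppose that $\lambda<1$, or that for some $\vartheta\in(0,1)$
\begin{equation}\label{eq:orbtrans}
\ip{u_j}{v_k}\ge-\vartheta\norm{u_j}\norm{v_k}\quad\text{for all }j,k.
\end{equation}
Then $x_k\to x^*\in S$, and $r:=\limsup\norm{x_k-x^*}^{1/k}\le\max\{\lambda,\hat\varrho\}$.
If \eqref{eq:orbtrans} holds, then $r\le\hat\varrho$.
\end{theorem}

\begin{proof}
\emph{Step 1: convergence.}
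Set $\vartheta=1$ if \eqref{eq:orbtrans} is not assumed. For $z\in S$, \eqref{eq:fejer} with $\beta=0$ gives
\[
\norm{x_{k+1}-z}^2\le\norm{x_k-z}^2-(1-\lambda\vartheta)(\norm{u_k}^2+\norm{v_k}^2).
\]
So $(x_k)$ is bounded, $u_k,v_k\to0$, and every cluster point lies in $S$.
As $\norm{x_k-z}$ is nonincreasing for each $z\in S$, the orbit converges to some $x^*\in S$.

Take $x^*=0$ and put $t_k=\norm{x_k}$, a nonincreasing sequence. By convexity,
\begin{equation}\label{eq:diag}
\ip{u_k}{a_k}\ge0,\qquad\ip{v_k}{b_k}\ge0 .
\end{equation}
Hence $\norm{a_k}^2+\norm{u_k}^2\le\norm{y_k}^2\le\norm{b_k}^2+\norm{v_k}^2\le t_k^2$.
We assume that $r>\hat\varrho$, and that either $r\ne\lambda$ or \eqref{eq:orbtrans} holds, and derive a contradiction. In particular, all $t_k$ are positive.

\emph{Step 2: two asymptotic inequalities.}
There are numbers $\eta_m\downarrow0$ such that, for all $j,k\ge m$,
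\begin{gather}
\ip{u_j}{a_k}\le\eta_m\norm{u_j}\norm{a_k},\qquad
\ip{v_j}{b_k}\le\eta_m\norm{v_j}\norm{b_k},\label{eq:polar}\\
\kappa\norm{b_{k+1}}\le\norm{b_{k+1}-\theta^2a_k}+\eta_mt_k .\label{eq:angle}
\end{gather}
Indeed, $a_j\to0$, so every cluster point $\hat u$ of $u_j/\norm{u_j}$ satisfies $\ip{\hat u}{p}\le0$ for all $p\in A$.
Thus $\ip{\hat u}{\hat a}\le0$ for every cluster point $\hat a$ of $a_k/\norm{a_k}$.
The same holds for $B$, and compactness gives \eqref{eq:polar}.

Next let $z\in S$. From $\norm z\le\norm{x_{k+1}-z}$ we get $\ip{x_{k+1}}{z}\le t_k^2/2$.
Also $\ip{u_k}{z}\le\ip{u_k}{a_k}\le t_k^2/2$. By \eqref{eq:step}, $\ip{b_k}{z}\le t_k^2$.
So every cluster point $\hat b$ of $b_k/t_k$ has $\ip{\hat b}{z}\le0$ for all $z\in S$, which implies $\dist(t\hat b,S)=t\norm{\hat b}$ for $t>0$.
It follows that $\dist(b_k,S)=\norm{b_k}-o(t_k)$.
Now \eqref{eq:angle} follows from \eqref{eq:sub}, because $\theta^2a_k\in A$.

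\emph{Step 3: passage to a sequence space.}
Apply Lemma \ref{l:window} to $w_k=r^{-2k}t_k^2$.
It gives a sequence of pairs $m<n$ with $m\to\infty$ and $w_m+w_n=o(W)$, where $W=\sum_{k=m+1}^nw_k$.
All limits below are taken along this sequence.
Define $\ba,\bu,\bb,\bv\in\ell^2(\mathbb Z;\E)$ by
\[
(\ba_k,\bu_k,\bb_k,\bv_k)=W^{-1/2}r^{-k}(a_k,u_k,b_{k+1},v_{k+1})\quad\text{for }m<k\le n,
\]
and by zero otherwise.
Their norms are at most $1$. Since $w_{k+1}\le w_k/r^2$, we have $\norm{\bb+\bv}\to r$.

Let $L$ be the unitary shift $(L\mathbf z)_k=\mathbf z_{k-1}$, and put
\[
\gamma=\frac\lambda r,\quad\sigma=\frac{1+\lambda}r,\quad g=\frac\gamma{1+\lambda},\quad
K=L(I-gL),\quad J=(I-gL)^{-1}.
\]
From $r>\hat\varrho$ we get $g<1/\sqrt3$. Also $g\le\gamma$ and $\gamma g<1$.
By \eqref{eq:rec},
\begin{equation}\label{eq:ell2}
(I-\gamma L)\bv=\ba-\bb+o(1),\qquad(I-\gamma L)\bu=\sigma K\bb-\ba+o(1).
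\end{equation}
Here the errors are supported on the indices $m+1,m+2,n+1,n+2$, and their squared norms are $O((w_m+w_n)/W)$.

\emph{Step 4: multipliers.}
Call a bounded operator $M$ \emph{admissible} if $(I-\gamma L^*)M=\sum_{j\in\mathbb Z}z_jL^j$, where $\sum|z_j|<\infty$ and $z_j\le0$ for $j\ne0$.
By \eqref{eq:polar}, $\ip{\bu}{L^j\ba}\le\eta_m$ and $\ip{\bv}{L^j\bb}\le\eta_m$ for all $j$. By \eqref{eq:diag}, both products are nonnegative for $j=0$.
Pairing \eqref{eq:ell2} with $M\bb$ and $M\ba$ therefore gives, for each admissible $M$,
\begin{equation}\label{eq:mult}
\ip{\bb}{M\bb}\le\ip{\ba}{M\bb}+o(1),\qquad
\ip{\ba}{M\ba}\le\sigma\ip{\ba}{M^*K\bb}+o(1).
\end{equation}
If $-M^*K$ is admissible too, the two inequalities combine to
\begin{equation}\label{eq:key}
\ip{\ba}{M\ba}\le\sigma\ip{\bb}{M^*K\bb}+o(1).
\end{equation}
The admissible operators form a convex cone. It contains $I$ and $-L$, and it contains $J^*$ and $-LJ$ because
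\begin{align*}
(I-\gamma L^*)J^*&=I-(\gamma-g)\textstyle\sum_{j\ge1}g^{j-1}L^{-j},\\
-(I-\gamma L^*)LJ&=\gamma I-(1-\gamma g)\textstyle\sum_{j\ge1}g^{j-1}L^{j}.
\end{align*}
Hence \eqref{eq:key} holds for each column of the table
\begin{equation}\label{eq:table}
\begin{array}{c|c|c|c}
M&J^*&-L&-LJ\\\hline
-M^*K&\ -L\ &\ I-gL\ &\ (1-g^2)J^*-gL
\end{array}
\end{equation}

We also need a lower bound for $J$.
The positive operator $G=(I-gL)^*(I-gL)$ satisfies $J+J^*=I+(1-g^2)G^{-1}$.
For a unit vector $\mathbf z$ we have $\ip{\mathbf z}{G\mathbf z}\ip{\mathbf z}{G^{-1}\mathbf z}\ge1$, and so
\begin{equation}\label{eq:jensen}
\ip{\mathbf z}{J\mathbf z}\ge\varphi(\ip{\mathbf z}{L\mathbf z})\ge\tfrac12 .
\end{equation}

\emph{Step 5: conclusion.}
By \eqref{eq:angle}, $\kappa^2\norm\bb^2\le\norm{\bb-\theta^2\ba}^2+o(1)$.
Expanding, and using the first part of \eqref{eq:mult} with $M=I$, we get
\begin{equation}\label{eq:ratio}
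\norm\bb^2\le\theta^2\norm\ba^2+o(1).
\end{equation}
Suppose that $\ba\to0$ along a subsequence. Then $\bb\to0$.
If $r\ne\lambda$, then $I-\gamma L$ is invertible, and $\bv\to0$ by \eqref{eq:ell2}.
If \eqref{eq:orbtrans} holds, then $\bv\to0$ because
$\sqrt{1-\vartheta^2}\norm{v_{k+1}}\le\norm{u_k+v_{k+1}}=\norm{b_k-b_{k+1}}$.
Both cases contradict $\norm{\bb+\bv}\to r$.
Thus $\norm\ba$ stays away from zero. So does $\norm\bb$, by \eqref{eq:jensen} and \eqref{eq:key} with $M=J^*$.

Pass to a subsequence along which
\[
\frac{\sigma\norm\bb^2}{\norm\ba^2},\quad
\frac{\ip\ba{L\ba}}{\norm\ba^2},\quad
\frac{\ip\bb{L\bb}}{\norm\bb^2},\quad
\frac{\ip\ba{J\ba}}{\norm\ba^2},\quad
\frac{\ip\bb{J\bb}}{\norm\bb^2}
\]
converge, to $\mu,X,Y,F,H$ respectively.
Since $gLJ=J-I$, the three columns of \eqref{eq:table} give the three inequalities \eqref{eq:three}.
By \eqref{eq:jensen}, Lemma \ref{l:scalar} applies. Together with \eqref{eq:ratio} it yields $\sigma\theta^2\max\{g,1-g\}\ge1$, that is,
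\[
r^2\le\lambda\theta^2\qquad\text{or}\qquad r^2-(1+\lambda)\theta^2r+\lambda\theta^2\le0 .
\]
In both cases $r\le\varrho$, a contradiction. \qed
\end{proof}

\section{Applications to nonconvex feasibility}\label{s:feas}

We first give a criterion in which all constants are explicit. Put
\[
\Delta:=1-\lambda\theta,\qquad\omega:=\min\{\kappa,\Delta\},\qquad\beta:=\frac{\omega^2}{12\Delta}.
\]
The distance to $S$ cannot decrease fast at every step, so we use the distance to a displaced intersection,
\[
R_k:=\dist\bigl(x_k,\,B\cap(A-\beta v_k)\bigr).
\]
This correction was suggested by the modified energies used in hypocoercivity \cite{DMS}.

\begin{proposition}[contraction of the displaced distance]\label{p:contract}
Let $\{A,B\}$ be transversal at $\xbar$ with constant $\theta$, and let both sets be $(\varepsilon,\delta)$-regular at $\xbar$ with $\varepsilon\le\omega/12$.
Then $R_{k+1}\le(1-\beta/11)R_k$ whenever $x_k$ lies in a sufficiently small neighborhood of $\xbar$.
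\end{proposition}

\begin{proof}
We drop the index $k$ and mark the index $k+1$ by a plus sign.
By Lemma \ref{l:mr}, $R\le3\dist(x,S)/\kappa$.
All points below therefore lie within a fixed multiple of $\norm{x-\xbar}$ from $\xbar$, and the local hypotheses apply to them.
If $R=0$, then $x\in S$ and the orbit is constant, so let $R>0$.

Let $q$ be a point of $B\cap(A-\beta v)$ nearest to $x$. Put
\[
p=q+\beta v\in A,\qquad R'=\norm{x^+-q},\qquad N=\norm u+\norm v,\qquad\ell=\tfrac{13}{11}.
\]
Since $\beta,\varepsilon\le\omega/12\le1/12$, we have $(1+\beta)/(1-\varepsilon)\le\ell$.
As $y-p=b-q-(\lambda+\beta)v$, the regularity of $B$ and Lemma \ref{l:reg}(i) give
\[
\norm{y-p}^2\le(1+\varepsilon)(1+\beta)^2\bigl(\norm{b-q}^2+\norm v^2\bigr)\le(1+\beta)^2\frac{1+\varepsilon}{1-\varepsilon}R^2 .
\]
Using Lemma \ref{l:reg}(i) again, we obtain
\begin{equation}\label{eq:feet}
\norm{p-a}\le\ell R,\qquad\norm{q-b}\le\ell R,\qquad\norm{q-b^+}\le\ell R' .
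\end{equation}
By \eqref{eq:trans},
$\norm u^2+\norm v^2+2(\lambda+\beta)\ip uv\ge(\Delta-\beta)N^2/2\ge\frac{11}{24}\Delta N^2$.
Hence \eqref{eq:fejer} yields $R'^2\le R^2-\frac{11}{24}\Delta N^2+2\varepsilon\ell RN$. As $2RR'\le R^2+R'^2$,
\begin{equation}\label{eq:Rprime}
R'\le R-\frac{11\Delta N^2}{48R}+\frac{\ell\omega}{12}N .
\end{equation}

We now move the reference pair. Let $z=(1-\beta)q+\beta b^+$ and $z'=(1-\beta)p+\beta a$. By \eqref{eq:rec},
\[
z'=z+\beta v^++\beta(1-\lambda-\beta)v,\qquad\text{where }|1-\lambda-\beta|\le\Delta .
\]
Put $\eta=2\ell/11=26/121$, and note that $\varepsilon/(1-\varepsilon)\le\kappa/11$.
Lemma \ref{l:mr}, Lemma \ref{l:reg}(ii) and \eqref{eq:feet} give
\begin{align*}
\dist(z,B\cap(A-\beta v^+))&\le\kappa^{-1}\bigl(\dist(z,B)+\dist(z',A)+\beta\Delta\norm v\bigr)\\
&\le\eta\beta(R'+R)+\frac\omega{12}\norm v .
\end{align*}
Moreover, $\norm{x^+-z}\le(1-\beta)R'+\beta\norm{v^+}$ and $\norm{v^+}\le\norm{x^+-b}=\norm u$. Thus
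\[
R^+\le(1-\beta+\eta\beta)R'+\eta\beta R+\frac\omega{12}N .
\]
The coefficient of $R'$ lies in $[11/12,1]$. Inserting \eqref{eq:Rprime} and maximizing over $N$, we get
\[
R^+\le\Bigl(1-\frac{69\beta}{121}\Bigr)R-\frac{121\Delta N^2}{576R}+\frac{2\omega}{11}N
\le\Bigl(1-\frac{69\beta}{121}+\frac{6912\beta}{121^2}\Bigr)R .
\]
The last factor is less than $1-\beta/11$. \qed
\end{proof}

We say that $T_\lambda$ \emph{converges near $\xbar$ with rate $c$} if, for some constant $C$, every orbit starting sufficiently close to $\xbar$ has a limit $x^*\in S$ and
\begin{equation}\label{eq:rate}
\norm{x_k-x^*}\le Cc^k\dist(x_0,S)\quad\text{for all }k .
\end{equation}

\begin{theorem}[explicit convergence criterion]\label{t:explicit}
Let $\{A,B\}$ be transversal at $\xbar$ with constant $\theta$, and let both sets be $(\varepsilon,\delta)$-regular at $\xbar$ with
\[
\varepsilon\le\tfrac1{12}\min\{\kappa,\,1-\lambda\theta\}.
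\]
Then $T_\lambda$ converges near $\xbar$ with rate $c=1-\frac1{132}\min\{\Delta,\kappa^2/\Delta\}$.
\end{theorem}

\begin{proof}
Note that $c=1-\beta/11$. With $p$ as in the last proof, $\norm{v_k}\le R_k$ and $\norm{u_k}\le\norm{y_k-p}\le4R_k$.
As long as the orbit stays in the neighborhood of Proposition \ref{p:contract},
\[
\norm{x_{k+1}-x_k}\le\norm{u_k}+\norm{v_k}\le5c^kR_0\le15c^k\dist(x_0,S)/\kappa .
\]
By induction it never leaves if $x_0$ is close enough to $\xbar$.
Summation gives \eqref{eq:rate}, and $x^*\in S$ because $u_k,v_k\to0$. \qed
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem 4]{Thao} implies
\[
\varepsilon<\frac{(1+\lambda)(1-\theta)\kappa^2}{16\max\{1,\lambda+\kappa\}^2}\le\frac{1-\theta}{16}\le\frac\omega{16},
\]
so Theorem \ref{t:explicit} contains that result.
The first of these bounds is $O(\kappa^4)$ for every $\lambda$.
With $\lambda=(1-\kappa)/\theta$, Theorem \ref{t:explicit} allows $\varepsilon=\kappa/12$ and gives the rate $1-\kappa/132$.
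For $\lambda=0$, linear convergence is known without any regularity of the sets \cite{DIL}.
\end{remark}

We now come to the main result. It is deduced from Theorem \ref{t:convex} by rescaling.

\begin{theorem}[sharp linear convergence of $T_\lambda$]\label{t:main}
Let $\lambda\in[0,1]$, $\kappa,\vartheta\in(0,1)$ and $c\in(\hat\varrho,1)$.
There is an $\varepsilon>0$ with the following property.
Suppose that $A$ and $B$ are $(\varepsilon,\delta)$-regular at $\xbar$ for some $\delta>0$, that $\{A,B\}$ is subtransversal at $\xbar$ with constant $\kappa$, and that
\begin{enumerate}[(a)]
\item $\lambda<c$, or
\item $\{A,B\}$ is transversal at $\xbar$ with constant $\vartheta$.
\end{enumerate}
Then $T_\lambda$ converges near $\xbar$ with rate $c$.
Both $\varepsilon$ and the constant $C$ in \eqref{eq:rate} depend only on $\lambda,\kappa,\vartheta,c$ and $\dim\E$.
\end{theorem}

\begin{proof}
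Write $d_k=\dist(x_k,S)$. For any closed sets, $\norm{v_k}\le d_k$ and $\norm{u_k}\le3d_k$, so
\begin{equation}\label{eq:crude}
\norm{x_{k+1}-x_k}\le4d_k,\qquad d_{k+1}\le5d_k .
\end{equation}
We claim that there is an integer $n\ge2$ such that, whenever the hypotheses hold with $\varepsilon=1/n$, every orbit starting in some ball around $\xbar$ satisfies
\begin{equation}\label{eq:block}
d_k\le c^kd_0\quad\text{for some }k\in\{1,\dots,n\}.
\end{equation}

Suppose not. Then for each $n$ there is a pair $\{A_n,B_n\}$ satisfying the hypotheses with $\varepsilon=1/n$, with orbits that violate \eqref{eq:block} and start arbitrarily close to its reference point.
These orbits have $d_0>0$.
Translate a projection of $x_0$ on $S_n:=A_n\cap B_n$ to the origin, and dilate by $1/d_0$.
If $x_0$ was chosen close enough to the reference point, the regularity inequalities and \eqref{eq:sub} now hold on $\Ball_n(0)$, and so does the transversality inequality in case (b).
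The rescaled orbit satisfies
\[
\norm{x_0^n}=1,\qquad\dist(x_k^n,S_n)>c^k\quad(1\le k\le n).
\]

The distance functions of $A_n,B_n,S_n$ are $1$-Lipschitz and vanish at $0$.
Along a subsequence they converge locally uniformly to the distance functions of closed sets $A',B',S'$ \cite[Theorem 4.18 and Corollary 4.7]{RW}.
By Lemma \ref{l:reg}(ii), $A'$ and $B'$ are convex.
In the limit, $\kappa\dist(q,S')\le\dist(q,A')$ for all $q\in B'$.
As $S'\subset A'\cap B'$, this also shows that $S'=A'\cap B'$.

By \eqref{eq:crude} and a diagonal argument, we may assume that $x_k^n,b_k^n,a_k^n$ converge for each $k$.
Since the distance functions converge, the limits form an orbit $(x_k)$ for $\{A',B'\}$, with $\dist(x_k,S')\ge c^k$ for all $k$.
If $\lambda\ge c$, then (b) holds for every $n$, and the limit orbit satisfies \eqref{eq:orbtrans}.
In either case Theorem \ref{t:convex} gives $\limsup\dist(x_k,S')^{1/k}<c$. This contradiction proves the claim.

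Take $\varepsilon=1/n$.
While an orbit stays in the ball given by the claim, we can split it into consecutive blocks as in \eqref{eq:block}, followed by fewer than $n$ steps.
By \eqref{eq:crude}, $d_k\le(5/c)^nc^kd_0$. The length travelled is therefore at most $Cd_0$, where $C=4(5/c)^n/(1-c)$.
So an orbit that starts close enough to $\xbar$ never leaves the ball. It converges to a point of $S$ and satisfies \eqref{eq:rate}. \qed
\end{proof}

\begin{corollary}[worst-case rate for super-regular sets]\label{c:main}
Let $A$ and $B$ be super-regular at $\xbar$. Then $T_\lambda$ converges near $\xbar$ with
\begin{enumerate}[(i)]
\item every rate $c>\max\{\lambda,\varrho\}$, if $\lambda<1$, \eqref{eq:range} holds and the pair is subtransversal at $\xbar$ with constant $\kappa$;
\item every rate $c>\varrho$, if \eqref{eq:range} holds and the pair is transversal at $\xbar$ with constant $\theta$;
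\item every rate $c>1-\kappa$, if $\lambda=\lambda_*$ and the pair is subtransversal at $\xbar$ with constant $\kappa$.
\end{enumerate}
None of these bounds can be lowered, and no other $\lambda$ improves on (iii).
\end{corollary}

\begin{proof}
Under \eqref{eq:range} we have $\hat\varrho=\varrho$, so (i) and (ii) follow from Theorem \ref{t:main} and Lemma \ref{l:mr}.
For $\lambda=\lambda_*$ we have $(1+\lambda)^2\theta^2=4\lambda$, and \eqref{eq:poly} has the double root $1-\kappa>\lambda_*$. This gives (iii).
The bounds are attained in Example \ref{ex:lines}.
If $\lambda>\lambda_*$, then $\varrho\ge\sqrt\lambda\,\theta>1-\kappa$.
If $\lambda<\lambda_*$, then \eqref{eq:poly} equals $(\lambda-\lambda_*)\kappa\theta^2<0$ at $t=1-\kappa$, and again $\varrho>1-\kappa$. \qed
\end{proof}

\begin{remark}
Subtransversality is necessary for \eqref{eq:rate} with $c<1$; compare \cite{LTeT} for alternating projections.
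Let $x_0=q\in B$ be near $\xbar$. Then $v_0=0$ and $\norm{u_0}=\dist(q,A)$.
Comparing the new projections with $b_k$ and $a_k$ gives $\norm{v_{k+1}}\le\norm{u_k}$ and $\norm{u_{k+1}}\le2\norm{v_{k+1}}+\norm{v_k}$.
Hence $\norm{x_k-q}\le3^k\dist(q,A)$.
If $Cc^k\le1/2$, it follows that $\dist(q,S)\le2\cdot3^k\dist(q,A)$.
\end{remark}

\section{Examples}\label{s:ex}

The first example is the familiar computation for subspaces; see \cite{BBNPW,FG}.

\begin{example}[two lines]\label{ex:lines}
The lines $B=\R(1,0,0)$ and $A=\R(\theta,\kappa,0)$ are subtransversal with constant $\kappa$.
Within their plane they are transversal with constant $\theta$. Here
\[
T_\lambda=\begin{pmatrix}\theta^2&-\lambda\theta\kappa&0\\ \theta\kappa&\lambda\theta^2&0\\0&0&\lambda\end{pmatrix},
\]
and the upper block has the characteristic polynomial \eqref{eq:poly}.
So \eqref{eq:rate} requires $c\ge\varrho$ in the plane and $c\ge\max\{\lambda,\varrho\}$ in $\R^3$.
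The first column has norm $\theta$ for every $\lambda$, so no one-step contraction factor for $\dist(\cdot,S)$ is smaller than $\theta$.
\end{example}

The next example shows that \eqref{eq:range} cannot be deleted from Corollary \ref{c:main}(i).

\begin{example}[cones that are slower than lines]
Let $\lambda>0$ be small and $\theta=\sqrt\lambda$, so that $\varrho=\lambda$.
We construct polyhedral cones that satisfy \eqref{eq:sub} and have an orbit with rate $r>\lambda$.
We fix first $\gamma<1$ close to $1$, then a large integer $n$, and finally $\lambda$. The indices $i,j$ are taken modulo $n$.

Let $Q$ be the even sequence with $(Q_0,\dots,Q_6)=(13,8,2,-4,-6,-4,-2)$ and $Q_j=0$ for $7\le j\le n-7$.
It is the unit impulse plus twice the autocorrelation of $(1,1,1,0,-1,-1,-1)$, so the matrix $(Q_{i-j})$ dominates the identity.
Let $N_j=30(j-1)\gamma^j$ for $1\le j\le n-10$ and $N_j=0$ for $-9\le j\le0$. Put
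\[
C_j=Q_j-N_j+\gamma N_{j-1},\qquad F_j=\textstyle\sum_{k\ge0}\gamma^kQ_{j-k}.
\]
Then $C_j=Q_j$ for $-8\le j\le1$, and $C_j=Q_j-30\gamma^j$ for $2\le j\le n-10$. The remaining value $C_{-9}>0$ is as small as we wish.
The numbers $F_{-6},\dots,F_{10}$ are as close as we wish to
\[
-2,-6,-12,-16,-14,-6,\,7,\,15,\,17,\,13,\,7,\,3,\,1,\,1,\,1,\,1,\,1,
\]
and $F_j=\gamma^{j-6}F_6>0$ for $6\le j\le n-7$.
Thus $h_0:=F_0/C_1$ is close to $7/8$, and $h_0C_{1-j}<F_j$ for all $j\ne0$.

Put $r=\lambda/\gamma$ and $g=\gamma/(1+\lambda)$. The periodic solution of
\[
U_j-\gamma U_{j-1}=h(C_{1-j}-gC_{2-j})-Q_j
\]
is $U_j=h(C_{1-j}+O(\lambda))-F_j$.
Hence some $h=h_0+O(\lambda)$ gives $U_0=0$ and $U_j<0$ for $j\ne0$.
Since $s:=hr/(1+\lambda)$ is small, the equations
\[
\ip{a^i}{a^{i-j}}=Q_j,\qquad\ip{b^i}{b^{i-j}}=sQ_j,\qquad\ip{a^i}{b^{i-j}}=sC_j
\]
prescribe a positive definite Gram matrix, and so define a basis of $\R^{2n}$.
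Let $A$ and $B$ be the convex cones generated by the $a^i$ and by the $b^i$.
As $C_j\le Q_j$ except at $j=-9$,
\[
\ip pq\le\sqrt s\,(1+C_{-9})\norm p\norm q\le\theta\norm p\norm q\qquad(p\in A,\ q\in B).
\]
Therefore $S=\{0\}$ and \eqref{eq:sub} holds.

Let $v^i$ and $u^i$ be the periodic solutions of
\[
v^i-\gamma v^{i-1}=a^i-b^i,\qquad u^i-\gamma u^{i-1}=\tfrac{1+\lambda}r(b^{i-1}-gb^{i-2})-a^i .
\]
Then $\ip{v^i}{b^{i-j}}=-sN_j$ and $\ip{u^i}{a^{i-j}}=U_j$. So $v^i$ is normal to $B$ at $b^i$, and $u^i$ is normal to $A$ at $a^i$.
The vectors $(a_k,u_k,b_{k+1},v_{k+1})=r^k(a^k,u^k,b^k,v^k)$, $k\in\mathbb Z$, satisfy \eqref{eq:rec}.
It follows that $e_k=b_k-\lambda v_k-a_k-u_k$ satisfies $e_k=\lambda e_{k-1}$. Since $r^{-k}e_k$ is periodic, $e_k=0$.
Thus $x_k=b_k+v_k$ is an orbit, and $r^{-k}x_k$ is periodic and nonzero. Its positive multiples are orbits too.
\end{example}

The last example concerns the bound on $\varepsilon$ in Theorem \ref{t:explicit}.

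\begin{example}[nonconvergence with $\varepsilon=20\Delta$]
Assume that $\Delta=1-\lambda\theta\le1/100$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $|1-\zeta|^2=6\Delta$, and put
\[
\tau=\lambda^{-1/2},\qquad\alpha=\tau(1-\lambda\bar\zeta),\qquad\nu=\tau(1-\lambda+6\lambda\Delta).
\]
Then $|\alpha|\ge\sqrt{6\Delta}$, $\sqrt2\,\nu\le10\Delta$ and $\tau\nu<1/10$.
The map $\chi(z)=z\sin\ln|z|$, with $\chi(0)=0$, is $\sqrt2$-Lipschitz. In $\mathbb C^2$ let
\[
A=\{(z,\alpha z-\nu\chi(z)):z\in\mathbb C\},\qquad B=\mathbb C\times\{0\},\qquad\xbar=0 .
\]
If $a,a'\in A$ lie over $z$ and $z+h$, and $u=(u',u'')$, then
\begin{equation}\label{eq:graph}
\ip u{a'-a}=\ip{u'+\bar\alpha u''}{h}-\nu\ip{u''}{\chi(z+h)-\chi(z)} .
\end{equation}
For a proximal normal $u$ at $a$, the left side is at most $O(|h|^2)$. Hence $|u'+\bar\alpha u''|\le10\Delta|u''|$.
By \eqref{eq:graph}, $A$ is then $(20\Delta,\delta)$-regular for every $\delta$.
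Also $|u'|\ge(\sqrt6-1)\sqrt\Delta\,|u''|\ge(\kappa/\theta)|u''|$, because $\kappa^2\le2\Delta$ and $\theta\ge0.99$.
Thus $|u''|\le\theta\norm u$, and the pair is transversal with constant $\theta$.

Take $x=\bar\zeta(1,\tau)$ and $a=(1,\alpha)$. Then $y=\bar\zeta(1,-\lambda\tau)$ and $u=y-a=(\bar\zeta-1,-\tau)$.
For $h\ne0$, \eqref{eq:graph} becomes
\[
\ip u{a'-a}=\tau\nu\re(\chi(1+h)-h)\le5\tau\nu|h|^2<\tfrac12\norm{a'-a}^2 .
\]
The middle inequality follows from the Lipschitz bound if $|h|\ge1/2$.
Otherwise it follows from $|l|\le2|h|$, $l\le\re h+|h|^2/2$ and $\sin l\le l+|l|^3/6$, where $l=\ln|1+h|$.
Hence $P_Ay=\{a\}$ and $T_\lambda x=\{\zeta x\}$.
Both sets are invariant under multiplication by $\zeta$ and by $e^{-2\pi}$.
So $x_k=e^{-2\pi j}\zeta^kx$ is a nonconvergent orbit for every $j\in\mathbb N$.

If $\lambda\ge\lambda_*$, then $\Delta\le3\kappa$ and $20\Delta\le60\,\omega$.
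For these parameters the bound $\omega/12$ in Theorem \ref{t:explicit} is therefore optimal up to an absolute factor.
\end{example}

\end{document}
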